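# Stochastic Approximation with Delayed Updates in Arbitrary Norms: The Exact Threshold and the Sample Complexity of Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for stochastic approximation (SA) with delayed updates under Markovian sampling have relied on strong monotonicity. This excludes tabular Q-learning, stochastic games and undiscounted problems. We remove that assumption and determine exactly how much delay SA tolerates. With delays at most $\tau$, the noise-free recursion converges for every contraction in every norm if and only if the step size is at most $\tau^\tau/(\tau+1)^{\tau+1}\approx 1/(e\tau)$. Below this threshold, the undelayed contraction bound holds with no loss, whatever the contraction factor. Above it, even value iteration on a finite game can cycle forever. Under the same threshold, we prove finite-time bounds with Markovian noise for both contractive and nonexpansive operators.

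We then show that Q-learning with stale updates reaches accuracy $\varepsilon$ after
$$\widetilde O\Big(\frac{H^4}{\pi_{\min}\varepsilon^2}+\frac{H(\tau_{mix}+\pi_{\max}\tau)}{\pi_{\min}}\Big)$$
updates, where $H$ is the effective horizon, $\tau_{mix}$ the mixing time and $\pi$ the stationary sampling distribution. The leading term is the tight rate of undelayed Q-learning, and the delay term is unimprovable when $\pi$ is nearly uniform. A delay-adaptive variant replaces $\tau$ by the average delay and gives a linear speedup for asynchronous actors of arbitrary speeds.

## 1 INTRODUCTION

In asynchronous reinforcement learning (RL), an actor reads a shared parameter and computes an increment from its own trajectory. The increment is then added to a parameter that has moved in the meantime (Mnih et al., 2016). Adibi et al. (2024) modeled this as SA with delayed updates under Markovian sampling, and proved finite-time bounds for strongly monotone operators. They asked what the tight rates are without that assumption, and whether multiple agents still give a linear speedup under delays.

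The first question concerns the basic operators of dynamic programming. These are $\gamma$-contractions in the sup norm, with $\gamma$ close to one, or are merely nonexpansive. One can treat a delay $\tau$ as a perturbation of relative size $\alpha\tau$, where $\alpha$ is the step size, and absorb it in the margin $1-\gamma=1/H$. This forces $\alpha\tau\lesssim 1/H$, costs $H^2\tau$ iterations, and gives nothing when $\gamma=1$. We show that the true restriction is $\alpha\tau\lesssim 1/e$, with no dependence on the horizon.

### 1.1 Related Works

• *Delays in SA and Optimization.* The results of Adibi et al. (2024) and their multi-agent extensions (Dal Fabbro et al., 2024a,b) use Euclidean strong monotonicity. Analyses of delayed SGD (Stich and Karimireddy, 2020; Attia et al., 2024; Maranjyan et al., 2025) and of asynchronous nonexpansive iterations (Z. Peng et al., 2016) also rest on an inner product. Tsitsiklis (1994) allows delays in sup-norm contractions. In that model only the target is stale, and it is averaged with the *current* value. Here the whole increment is stale, so the update is not a convex combination and can overshoot.

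• *Undelayed SA in General Norms.* Chen et al. (2024) and Chandak (2026) treat contractions. Li et al. (2024) proved the bound $\widetilde O(H^4/(\pi_{\min}\varepsilon^2)+H\tau_{mix}/\pi_{\min})$ for Q-learning and showed that the power $H^4$ is tight. Y. Peng (2026) replaced the mixing term by a hitting-time term. For nonexpansive maps, the residual rate $1/\sqrt t$ is due to Baillon and Bruck (1996) and Cominetti et al. (2014). Stochastic versions appear in Bravo and Cominetti (2024) and Blaser and Zhang (2024), and faster rates are possible with stronger oracles (Sarkar and Aggarwal, 2026). None of these results covers stale increments.

• *Delay Equations.* The constant $\tau^\tau/(\tau+1)^{\tau+1}$ is the classical oscillation threshold of the scalar equation $y_{t+1}=y_t-\alpha y_{t-\tau}$ (Erbe and Zhang, 1989). Positivity of fundamental solutions has been used to prove stability of delay equations (Győri, 1990) and boundedness of multistep integrators (Hundsdorfer et al., 2012). Our Lemma 1 adapts this idea.

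### 1.2 Contributions

1. **Exact Threshold:** Theorem 1 gives a necessary and sufficient step-size condition for convergence over all contractions. Necessity is witnessed by a single fixed operator, with a constant delay and no noise.

2. **No Strong Monotonicity:** Theorems 1 and 2 extend the Baillon–Bruck rate to time-varying delays. They also give Markovian finite-time bounds in every norm, with an additive cost of delay.

3. **Q-Learning with Stale Updates:** Theorem 3 retains the tight $H^4$ term. Proposition 1 shows that Q-learning can diverge above the threshold and that a cost of $H\tau$ is unavoidable.

4. **Delay Adaptivity and Linear Speedup:** Theorem 4 needs neither bounded delays nor any knowledge of them.

*Scope.* Delays may be arbitrary but must be independent of the observations. For strongly monotone problems, Euclidean analyses give a better noise dependence on $H$ than Theorem 2, so our result complements them.

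## 2 PROBLEM FORMULATION

### 2.1 SA with Delayed Updates

Equip $\mathbb R^d$ with any norm. Let $\{o_t\}$ be a Markov chain, and let $\bar g(\theta)$ be the stationary mean of $g(\theta,o)$. We seek a root of $\bar g$, that is, a fixed point of $F(\theta)=\theta+\bar g(\theta)$. The recursion is
$$\theta_{t+1}=\theta_t+\alpha b_t\,g(\theta_{\kappa_t},o_{\kappa_t}),\qquad \kappa_t=t-\tau_t\in\{0,\dots,t\}.\tag{1}$$
Here $b_t\in\{0,1\}$ records whether an update is applied at step $t$. The choice $b_t\equiv1$ is the time-varying rule of Adibi et al. (2024). Their *constant-delay rule* has $b_t=0$ for $t<\tau$, and $b_t=1$, $\tau_t=\tau$ afterwards.

Let $N_t=\sum_{j<t}b_j$. The *staleness* of step $t$ is $N_t-N_{\kappa_t}$, which is at most $\tau_t$. Let $m$ be the largest number of times that one sample is applied. We have $m=1$ for constant delays, and whenever duplicates are discarded.

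### 2.2 Exemplar Applications

**Dynamic programming.** Bellman operators of Markov decision processes (MDPs) and Shapley operators of zero-sum games are $\gamma$-contractions in the sup norm. Without discounting, they are nonexpansive.

**Q-learning.** Consider a finite MDP with state-action pairs $x=(s,a)$, kernel $P$, rewards $r(x)\in[0,1]$ and discount $\gamma<1$. An observation is $o=(x,s')$, and
$$g(Q,o)=\big(r(x)+\gamma\max_{a'}Q(s',a')-Q(x)\big)e_x,\tag{2}$$
where $e_x$ is a coordinate vector. Strong monotonicity fails already with one state, two equally sampled actions, zero rewards and $\gamma=0.9$. There $Q^*=0$, and $Q=(2,1)$ gives $\langle Q,\bar g(Q)\rangle=0.2>0$.

### 2.3 Assumptions and Definitions

**Assumption 1.** The map $F$ is $\gamma$-Lipschitz for some $\gamma\le1$ and has a fixed point $\theta^*$.

**Assumption 2.** The schedule $(b_t,\tau_t)$ is deterministic, and every applied update has staleness at most $\tau$, for an integer $\tau\ge1$.

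Random schedules independent of the observations are covered by conditioning.

**Assumption 3.** For every $o$, the map $g(\cdot,o)$ is $L$-Lipschitz and $\|g(\theta^*,o)\|\le\sigma$.

**Assumption 4.** There is an integer $\tau_{mix}\ge1$ such that, for all $\theta$ and $o$,
$$\|\mathbb E[g(\theta,o_{t+\tau_{mix}})\mid o_t=o]-\bar g(\theta)\|\le\alpha(\sigma+L\|\theta-\theta^*\|).$$

For a finite ergodic chain, Assumption 4 holds with $\tau_{mix}=O(\log(1/\alpha))$. We write
$$R=\|\theta_0-\theta^*\|,\qquad H=\frac1{1-\gamma},\qquad \alpha_\tau=\frac{\tau^\tau}{(\tau+1)^{\tau+1}}\in\Big(\frac1{e(\tau+1)},\frac1{e\tau}\Big).$$
The letters $c,C$ denote positive universal constants unless stated otherwise.

**Definition 1.** Let $\chi\ge2$ be such that all martingale differences with $\|d_i\|\le c_i$ satisfy
$$\mathbb P\Big(\big\|\textstyle\sum_i d_i\big\|>\sqrt{\chi u\sum_i c_i^2}\Big)\le2e^{-u}\qquad\text{for all }u>0.$$

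One may take $\chi=2$ in the Euclidean norm (Pinelis, 1994), and hence $\chi=2d$ in any norm by John's theorem. Azuma's inequality gives $\chi=2\log_2(2d)$ in the sup norm.

## 3 WARM UP: THE EXACT THRESHOLD WITHOUT NOISE

**Table 1.** Iterations needed for accuracy $\varepsilon$, omitting logarithms and $\sigma,L,R,\chi$.

| Setting | Cost without delay | Added cost of delay |
|---|---|---|
| Contraction (Theorem 2a) | $m\tau_{mix}H^3/\varepsilon^2$ | $H\tau$ |
| Nonexpansive, residual (Theorem 2b) | $m\tau_{mix}/\varepsilon^6$ | $\tau/\varepsilon^2$ |
| Q-learning (Theorem 3) | $(H^4/\varepsilon^2+H\tau_{mix})/\pi_{\min}$ | $H\tau\,\pi_{\max}/\pi_{\min}$ |
| Delay-adaptive Q-learning (Theorem 4) | $(H^4/\varepsilon^2+H\tau_{mix})/\pi_{\min}$ | $H\tau_{avg}\,\pi_{\max}/\pi_{\min}$ |

**Theorem 1.** *Let $g(\theta,o)=\bar g(\theta)$.*

*(a) Under Assumptions 1–2, if $\alpha\le\alpha_\tau$, then $\|\theta_t-\theta^*\|\le(1-\alpha(1-\gamma))^{N_t}R$ for all $t$.*

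*(b) Under the same conditions, $\|F(\theta_t)-\theta_t\|\le CR/\sqrt{\alpha N_t}$ whenever $\alpha N_t\ge1$. This includes $\gamma=1$.*

*(c) For every $\tau\ge1$ and $\alpha>\alpha_\tau$, there are a strict sup-norm contraction $F$ on some $\mathbb R^d$ and a point $\theta_0$ for which the constant-delay rule does not converge to $\theta^*$.*

**Main Takeaways:** Part (a) is exactly the bound for the undelayed iteration. Up to the threshold, delays do not cost even a constant factor.

*The Threshold Is Nonlinear.* In a Hilbert space, $\alpha<1/(2\tau+1)$ suffices (Z. Peng et al., 2016). Every linear contraction on $\mathbb R^d$ is a contraction in some Euclidean norm. The failure for $\alpha_\tau<\alpha<1/(2\tau+1)$ is therefore invisible to linear examples. In this range our proof produces a periodic orbit of delayed value iteration on a finite deterministic game.

## 4 STOCHASTIC APPROXIMATION IN ARBITRARY NORMS

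Fix a horizon $T$ and a failure probability $p\in(0,1)$, and set
$$\nu=\sqrt{\chi m\alpha\tau_{mix}\log(2T\tau_{mix}/p)},\qquad \Gamma=\min\{H,\,1+\alpha N_T\}.$$

**Theorem 2.** *Suppose Assumptions 1–4 hold, $\alpha\le\alpha_\tau$ and $14L\nu\Gamma\le1$. With probability at least $1-p$, the following hold for all $t\le T$.*

*(a) If $\gamma<1$, then*
$$\|\theta_t-\theta^*\|\le(1-\alpha/H)^{N_t}R+14H\nu(\sigma+LR).$$

*(b) If $\gamma\le1$ and $\alpha N_t\ge1$, then*
$$\|\bar g(\theta_t)\|\le C\Big(\frac R{\sqrt{\alpha N_t}}+\nu(\sigma+LR)\sqrt{\alpha N_t}\Big).$$

**Main Takeaways:** When $m=1$, the delay appears only in the condition $\alpha\le\alpha_\tau$. It affects neither the noise ball nor the rate per update. The first two rows of Table 1 follow by taking $\alpha$ to be the smaller of $\alpha_\tau$ and a quantity of order $\varepsilon^2/(m\tau_{mix}H^2)$ in (a), or $\varepsilon^4/(m\tau_{mix})$ in (b).

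### 4.1 Overview of the Proof Technique

• **Challenge 1: No Margin for Error.** Any constant-factor loss in the feedback through $F$ destroys the contraction when $\gamma$ is near one. We instead write $\theta_t$ *exactly* as a convex combination of past targets.

• **Challenge 2: Irregular Weights.** Time-varying delays give weights with no closed form, so the explicit calculations behind the Baillon–Bruck bound are unavailable. Following the coupling viewpoint of Bravo and Cominetti (2018), we read the weights as a random walk backward in time. Its mean jump is exactly $1/\alpha$ for *every* delay sequence. The difference of two such walks is therefore a martingale, which lets us couple them.

### 4.2 Auxiliary Lemmas

Throughout this subsection, Assumption 2 holds and $\alpha\le\alpha_\tau$. Consider the linear recursion
$$y_0=u_{-1},\qquad y_{t+1}=y_t+\alpha b_t(u_t-y_{\kappa_t}).\tag{3}$$
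By linearity, $y_t=\sum_{j=-1}^{t-1}w_{t,j}u_j$, with weights that depend only on $\alpha$ and the schedule. Set $w_{t,j}=0$ for $j\ge t$.

**Lemma 1.** *For $0\le r\le t$:*

*(i) $w_{t,\cdot}$ is a probability vector, and $w_{t,j}\le\alpha b_j$ for $j\ge0$;*

*(ii) $w_{t,j}\ge e^{-4\alpha(N_t-N_r)}w_{r,j}$;*

*(iii) $\sum_{j<r}w_{t,j}\le(1-\alpha)^{N_t-N_r}$.*

Take $u_{-1}=\theta_0$ and $u_j=\theta_{\kappa_j}+g(\theta_{\kappa_j},o_{\kappa_j})$, and write $\xi=g-\bar g$. Then (1) becomes
$$\theta_t=w_{t,-1}\theta_0+\sum_{j\ge0}w_{t,j}F(\theta_{\kappa_j})+n_t,\qquad n_t=\sum_{j\ge0}w_{t,j}\,\xi(\theta_{\kappa_j},o_{\kappa_j}).\tag{4}$$

The next two lemmas are deterministic. Both assume Assumption 1 and $\|n_r\|\le\delta$ for all $r\le t$.

**Lemma 2.** $\|\theta_t-\theta^*\|\le(1-\alpha(1-\gamma))^{N_t}R+\delta\min\{H,1+\alpha N_t\}$.

**Lemma 3.** *If $\alpha N_t\ge1$, then $\|F(\theta_t)-\theta_t\|\le C\big(R/\sqrt{\alpha N_t}+\delta\sqrt{\alpha N_t}\big)$.*

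**Lemma 4.** *Under the conditions of Theorem 2, $\max_{t\le T}\|n_t\|\le14\nu(\sigma+LR)$ with probability at least $1-p$.*

Lemmas 2–4 give Theorem 2. Lemmas 2–3 with $\delta=0$ give Theorem 1(a,b).

## 5 Q-LEARNING WITH DELAYED UPDATES

We now run (1) with the increments (2), from $Q_0\in[0,H]^{\mathcal S\times\mathcal A}$, with $m=1$. The samples come from any number of independent trajectories under a common behavior policy, interleaved in a deterministic order.

Let $\pi$ be the stationary state-action law, with smallest and largest entries $\pi_{\min}>0$ and $\pi_{\max}$. In this section, $\tau_{mix}$ is an integer such that every $\tau_{mix}$-step transition probability to any pair $x$ lies in $[\pi(x)/2,2\pi(x)]$. It can be taken within a factor $O(\log(2/\pi_{\min}))$ of the total-variation mixing time. Each trajectory runs for $\tau_{mix}$ steps before its first sample. Let $\iota=\log(8|\mathcal S||\mathcal A|T/p)$.

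**Theorem 3.** *Suppose Assumption 2 holds and $\varepsilon\in(0,1]$. Set*
$$k=\min\{\tau,\lceil4\pi_{\max}\tau+\tau_{mix}\iota\rceil\},\qquad\alpha=\min\Big\{\frac{c\,\varepsilon^2}{H^3\iota},\frac1{e(k+1)}\Big\}.$$
*Then $\|Q_T-Q^*\|_\infty\le\varepsilon$ with probability at least $1-p$, provided that*
$$N_T\ge\frac{CH\log^2(2H/\varepsilon)}{\pi_{\min}}\Big(\frac{H^3\iota}{\varepsilon^2}+\tau_{mix}\iota+\pi_{\max}\tau\Big).\tag{5}$$

**Main Takeaways:** Delays up to $(H^3/\varepsilon^2+\tau_{mix})/\pi_{\max}$ leave the undelayed bound of Li et al. (2024) unchanged. Under uniform sampling, this range exceeds $|\mathcal S||\mathcal A|H^3/\varepsilon^2$.

The number $k$ bounds the *collisions* of an update. These are the other updates applied to the same entry while it is in flight. Delay and mixing interact through this quantity, because a slowly mixing trajectory may revisit an entry many times.

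**Proposition 1.** *Consider Q-learning with the constant-delay rule.*

*(a) If $\alpha>\alpha_\tau$, there is a deterministic one-action MDP, with entries selected by a finite ergodic Markov chain, on which $\|Q_t\|_\infty$ is unbounded on every sample path.*

*(b) For every $H\ge14$, there is an MDP with $\pi_{\max}/\pi_{\min}=2$ on which, from $Q_0=0$ and with any step sizes, $\|Q_t-Q^*\|_\infty>1$ for all $t\le H\tau$.*

The selecting chain in (a) is not itself a trajectory of the MDP.

### 5.1 Delay-Adaptive Q-Learning

Suppose that $n$ distinct samples arrive before step $T$, at most one per step. Their delays are deterministic but otherwise unrestricted, with average $\tau_{avg}$. We use the following rule:
$$\text{apply an arrival if and only if its staleness is at most }\ \tau_0=\Big\lceil\frac{(H^3/\varepsilon^2+\tau_{mix})\iota}{\pi_{\max}}\Big\rceil.\tag{6}$$
This type of test is used by Maranjyan et al. (2025). Unlike the distance test of Adibi et al. (2024), it does not depend on the observations.

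**Theorem 4.** *Use (6), with the step size of Theorem 3 for $\tau=\tau_0$. Then $\|Q_T-Q^*\|_\infty\le\varepsilon$ with probability at least $1-p$, provided that*
$$n\ge\frac{CH\log^2(2H/\varepsilon)}{\pi_{\min}}\Big(\frac{H^3\iota}{\varepsilon^2}+\tau_{mix}\iota+\pi_{\max}\tau_{avg}\Big).$$

**Discussion and Insights.** Suppose that each of $M$ actors starts a new computation as soon as it delivers its previous one. At most $M$ updates are then in flight, so the delays sum to at most $MT$. Also $n\ge T-M$. Hence $\tau_{avg}\le2M$ for $T\ge2M$, whatever the speeds of the actors.

For all $M\le(H^3/\varepsilon^2+\tau_{mix})/\pi_{\max}$, the total number of updates therefore obeys the bound for one undelayed actor. Apart from the initial $\tau_{mix}$ steps of each actor, this is an $M$-fold speedup, and it needs no synchronization.

## 6 CONCLUSIONS AND FUTURE WORK

Delayed SA is an averaging scheme up to the step size $\alpha_\tau$, and beyond that step size it can fail. This yields finite-time bounds without strong monotonicity, including the tight statistical rate for Q-learning. Three questions remain open.

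1. Is the noise-free threshold larger than $\alpha_\tau$ for Bellman operators of one-player MDPs?
2. Can a delay-adaptive rule remove the factor $\pi_{\max}/\pi_{\min}$?
3. What do observation-dependent delays cost Q-learning? Lemmas 1–3 hold pathwise, but our noise estimates do not.

## References

Adibi, A., Dal Fabbro, N., Schenato, L., Kulkarni, S., Poor, H. V., Pappas, G. J., Hassani, H., and Mitra, A. (2024). Stochastic approximation with delayed updates: Finite-time rates under Markovian sampling. *AISTATS*.

Attia, A., Gaash, O., and Koren, T. (2024). Faster stochastic optimization with arbitrary delays via asynchronous mini-batching. arXiv:2408.07503.

Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.

Baillon, J.-B. and Bruck, R. E. (1996). The rate of asymptotic regularity is $O(1/\sqrt n)$. *Lecture Notes in Pure and Applied Mathematics* 178.

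Blaser, E. and Zhang, S. (2024). Asymptotic and finite sample analysis of nonexpansive stochastic approximations with Markovian noise. arXiv:2409.19546.

Bravo, M. and Cominetti, R. (2018). Sharp convergence rates for averaged nonexpansive maps. *Israel J. Math.*

Bravo, M. and Cominetti, R. (2024). Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. *SIAM J. Control Optim.*

Chandak, S. (2026). Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595.

Chazan, D. and Miranker, W. (1969). Chaotic relaxation. *Linear Algebra Appl.*

Chen, Z., Maguluri, S. T., Shakkottai, S., and Shanmugam, K. (2024). A Lyapunov theory for finite-sample guarantees of Markovian stochastic approximation. *Operations Research*.

Cominetti, R., Soto, J. A., and Vaisman, J. (2014). On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.*

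Dal Fabbro, N., et al. (2024a). DASA: Delay-adaptive multi-agent stochastic approximation. arXiv:2403.17247.

Dal Fabbro, N., et al. (2024b). Finite-time analysis of asynchronous multi-agent TD learning. arXiv:2407.20441.

Erbe, L. H. and Zhang, B. G. (1989). Oscillation of discrete analogues of delay equations. *Differential Integral Equations*.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.*

Győri, I. (1990). Interaction between oscillations and global asymptotic stability in delay differential equations. *Differential Integral Equations*.

Hundsdorfer, W., Mozartova, A., and Spijker, M. N. (2012). Stepsize restrictions for boundedness and monotonicity of multistep methods. *J. Sci. Comput.*

Li, G., Cai, C., Chen, Y., Wei, Y., and Chi, Y. (2024). Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*.

Maranjyan, A., Tyurin, A., and Richtárik, P. (2025). Ringmaster ASGD: The first asynchronous SGD with optimal time complexity. arXiv:2501.16168.

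Mnih, V., et al. (2016). Asynchronous methods for deep reinforcement learning. *ICML*.

Peng, Y. (2026). Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901.

Peng, Z., Xu, Y., Yan, M., and Yin, W. (2016). ARock: An algorithmic framework for asynchronous parallel coordinate updates. *SIAM J. Sci. Comput.*

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*

Sarkar, D. and Aggarwal, V. (2026). Optimal accuracy dependence for Markovian fixed-point computation in Banach spaces. arXiv:2612.15538.

Stich, S. U. and Karimireddy, S. P. (2020). The error-feedback framework: SGD with delayed gradients. *JMLR*.

Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*.

Wainwright, M. J. (2019). Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.

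---

# SUPPLEMENTARY MATERIALS

## A Proofs of the Auxiliary Lemmas

### A.1 Proof of Lemma 1

Constant inputs give a constant solution of (3), so the weights sum to one. Let $\rho=1-\alpha(1+1/\tau)^\tau$. The condition $\alpha\le\alpha_\tau$ gives $\rho\ge\tau/(\tau+1)\ge1/2$, and therefore $1-\alpha\rho^{-\tau}\ge\rho$. Since $1-z\ge4^{-z}$ on $[0,1/2]$, we also have $\rho\ge4^{-e\alpha}\ge e^{-4\alpha}$.

Fix $j$ and put $v_t=w_{t,j}$. Then $v_t=0$ for $t\le j$. Moreover $v_{j+1}=\alpha b_j$ if $j\ge0$, and $v_0=1$ if $j=-1$. For $t>j$,
$$v_{t+1}=v_t-\alpha b_tv_{\kappa_t}.$$
We show by induction that $v_{t+1}\ge\rho^{b_t}v_t\ge0$. The only nontrivial case is $t>j$ and $b_t=1$. There, the induction hypothesis and the staleness bound give $v_{\kappa_t}\le\rho^{-\tau}v_t$, so
$$v_{t+1}\ge(1-\alpha\rho^{-\tau})v_t\ge\rho v_t.$$
This proves nonnegativity and (ii). Nonnegativity makes $v_t$ nonincreasing for $t>j$, which completes (i).

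For (iii), note that $y_t=\sum_{j<r}w_{t,j}$ solves (3) with inputs $u_j=\mathbf 1\{j<r\}$. It equals one up to time $r$ and is nonincreasing afterwards. Hence $y_{\kappa_t}\ge y_t$, and $y_{t+1}\le(1-\alpha b_t)y_t$ for $t\ge r$. ∎

### A.2 Proof of Lemma 2

By (4), the errors $e_r=\|\theta_r-\theta^*\|$ satisfy
$$e_r\le w_{r,-1}R+\gamma\sum_{j\ge0}w_{r,j}e_{\kappa_j}+\delta,\qquad r\le t.$$
Let $h$ solve (3) with $h_0=1$ and inputs $u_j=\gamma h_{\kappa_j}$. Then $h_r=w_{r,-1}+\gamma\sum_{j\ge0}w_{r,j}h_{\kappa_j}$. The same sequence solves (3) with step size $\alpha(1-\gamma)$ and zero inputs for $j\ge0$. Lemma 1(iii) thus gives $h_r\le(1-\alpha(1-\gamma))^{N_r}$.

Both $f_r=H$ (when $\gamma<1$) and $f_r=1+\alpha N_r$ satisfy $f_r\ge1+\gamma\sum_{j\ge0}w_{r,j}f_{\kappa_j}$. For the second choice, observe that $\alpha N_r$ solves (3) with $u_{-1}=0$ and $u_j=1+\alpha N_{\kappa_j}$. Induction now gives $e_r\le Rh_r+\delta f_r$ for either choice. ∎

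### A.3 Proof of Lemma 3

Delete the steps with $b_j=0$ and renumber. We may then assume $b\equiv1$, $\tau_j\le\tau$ and $N_t=t$. Put $A=\alpha t$. By Lemma 2, all the points $\theta_r$ and $F(\theta_r)$ with $r\le t$ lie within
$$D=2R+2(1+A)\delta$$
of one another. This settles the case $A<4$, so assume $A\ge4$.

**Step 1: A backward random walk.** We extend the weights to all integers. For $r\ge0$, spread the mass $w_{r,-1}$ over $j\le-1$ in proportion to $\alpha(1-\alpha)^{-1-j}$. For $r<0$, put mass $\alpha(1-\alpha)^{r-1-j}$ on each $j<r$. Set $\kappa_j=j$ for $j<0$. Lemma 1 then holds at all integer times, with every weight at most $\alpha$.

From position $r$, the walk draws $j$ from these weights and moves to $\kappa_j<r$. Call the resulting law $\mu_r$. Recall that $\alpha(\tau+1)\le1/2$. The scaled jump $J=\alpha(r-\kappa_j)$ has four properties.

* **(P1)** $\mathbb EJ=1$. For $r\ge0$, this holds because $y_r=r-1/\alpha$ solves (3) with $u_{-1}=-1/\alpha$ and $u_j=\kappa_j$. For $r<0$, the jump is geometric.
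* **(P2)** $\mathbb P(J>z)\le e^{1-z}$, by Lemma 1(iii) and $\kappa_j\ge j-\tau$.
* **(P3)** $J$ falls in any given interval of length $1/4$ with probability at most $3/4$. Indeed, this event confines $j$ to at most $1/(4\alpha)+\tau+1$ values.
* **(P4)** $\mu_r\ge e^{-4\alpha(r-r')}\mu_{r'}$ for $r'\le r$, by Lemma 1(ii).

**Step 2: Coupling.** Run two walks $S_i,S_i'$, and let $X_i=\alpha(S_i-S_i')$. For a large universal constant $a$, use independent steps if $|X_i|>a$ and a maximal coupling otherwise. Let $\zeta$ be the first index with $S_i=S_i'$. Define
$$Y_i=\mathbf 1\{\zeta>i\}f(X_i),\qquad f(x)=c_0+|x|+|x|^{1/2},\qquad c_0=(2a+5)e^{4a}.$$
We claim that $Y$ is a supermartingale. We also claim that, on $\{\zeta>i\}$, the event $|Y_{i+1}-Y_i|\ge1/8$ has conditional probability at least a universal $c>0$.

Suppose first that $X_i=x>a$; the case $x<-a$ is symmetric. The increment $\Delta=X_{i+1}-X_i$ has mean zero by (P1). For large $a$, (P2) and (P3) give $\mathbb P(1/8\le|\Delta|\le x/2)\ge1/8$. On this event $|Y_{i+1}-Y_i|\ge1/8$.

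The remainder $f(x+\Delta)-f(x)-f'(x)\Delta$ is at most $-cx^{-3/2}\Delta^2$ when $|\Delta|\le x/2$, and at most $4|\Delta|$ otherwise. By (P2),
$$\mathbb Ef(x+\Delta)-f(x)\le-cx^{-3/2}+Cxe^{-x/2}\le0$$
once $a$ is large. This choice of $a$ does not involve $c_0$.

Suppose next that $0<|X_i|\le a$. By (P4), the walks meet at the next step with probability at least $e^{-4a}$, and $Y$ then drops by at least $c_0$. Also $\mathbb E|X_{i+1}|\le a+2$. So the conditional mean of $Y_{i+1}$ is at most $c_0(1-e^{-4a})+2a+5=c_0\le Y_i$. Both claims follow.

For $\lambda\in(0,1]$, let $\varphi(y)=1-e^{-\lambda y}$. We have
$$\varphi(y+z)-\varphi(y)=e^{-\lambda y}\big[\lambda z-(e^{-\lambda z}-1+\lambda z)\big].$$
The term in parentheses is nonnegative, and it is at least $c\lambda^2$ when $|z|\ge1/8$. The two claims therefore give
$$\mathbb E\varphi(Y_{i+1})\le\mathbb E\varphi(Y_i)-c\lambda^2\,\mathbb E[e^{-\lambda Y_i};\zeta>i].$$
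Moreover, $\mathbb P(\zeta>i)=\mathbb E\varphi(Y_i)+\mathbb E[e^{-\lambda Y_i};\zeta>i]$ and $\varphi(Y_0)\le\lambda Y_0$. Summing over $i<n$ with $\lambda=n^{-1/2}$ yields
$$\mathbb E\min\{\zeta,n\}\le\Big(n\lambda+\frac1{c\lambda}\Big)\mathbb EY_0\le C\sqrt n\,(1+\mathbb E|X_0|).\tag{7}$$

**Step 3: The residual.** Let $v_r=F(\theta_r)$ for $r\ge0$ and $v_r=\theta_0$ for $r<0$. By (4), $\theta_r$ is within $\delta$ of the $\mu_r$-average of $v$, for $0\le r\le t$.

Start the walks from $S_0=t$ and $S_0'\sim\mu_t$, so that $\mathbb E|X_0|=1$. Put $Z_i=\|v_{S_i}-v_{S_i'}\|\le D$. Then
$$\|F(\theta_t)-\theta_t\|\le\mathbb EZ_0+\delta.$$
While both walks are nonnegative, nonexpansiveness gives
$$Z_i\le\|\theta_{S_i}-\theta_{S_i'}\|\le\mathbb E[Z_{i+1}\mid S_i,S_i']+2\delta.$$
Iterate this until the walks meet, one of them becomes negative, or $n=\lfloor A/4\rfloor$ steps have passed. We obtain
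$$\mathbb EZ_0\le2\delta\,\mathbb E\min\{\zeta,n\}+D\,\mathbb P(\zeta\ge n)+D\,\mathbb P(\min\{S_n,S_n'\}<0).$$
By (7) and Markov's inequality, the first two terms are at most $C(\delta\sqrt A+D/\sqrt A)$.

Each walk makes at most $n+1\le A/2$ jumps from $t$. By (P1) and (P2), its total scaled displacement has mean at most $A/2$ and variance at most $CA$. Chebyshev's inequality bounds the last probability by $C/A$. Substituting the value of $D$ finishes the proof. ∎

### A.4 Proof of Lemma 4

Let $G=2(\sigma+LR)$, and call $\theta$ *good* if $\sigma+L\|\theta-\theta^*\|\le G$. At good points, $\|g\|\le G$ and $\|\xi\|\le2G$. Grouping (4) by sample gives
$$n_t=\sum_{s<t}W_{t,s}\,\xi(\theta_s,o_s).$$
The weights are deterministic, with $0\le W_{t,s}\le m\alpha$ and $\sum_sW_{t,s}\le1$.

For $s\ge\tau_{mix}$, write $\hat s=s-\tau_{mix}$ and
$$d_s=\mathbf 1\{\theta_{\hat s}\text{ good}\}\big(g(\theta_{\hat s},o_s)-\mathbb E[g(\theta_{\hat s},o_s)\mid o_0,\dots,o_{\hat s}]\big).$$
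Along each residue class modulo $\tau_{mix}$, these are martingale differences of norm at most $2G$. Apply Definition 1 to each class and each $t\le T$, and sum over classes by Cauchy–Schwarz. With probability at least $1-p$,
$$\Big\|\sum_sW_{t,s}d_s\Big\|\le2G\nu\qquad\text{for all }t\le T.$$

Work on this event, and suppose that $\theta_0,\dots,\theta_{t-1}$ are good. Besides the martingale term, $n_t$ has three parts.

* The samples with $s<\tau_{mix}$ contribute at most $2G\min\{1,m\alpha\tau_{mix}\}\le2G\nu$.
* Replacing $\theta_s$ by $\theta_{\hat s}$ costs at most $2L\alpha\tau_{mix}G\le2L\nu^2G\le2G\nu$.
* The conditional means contribute at most $\alpha G\le G\nu$, by Assumption 4.

Thus $\|n_r\|\le7G\nu$ for all $r\le t$. Lemma 2 then gives
$$\sigma+L\|\theta_t-\theta^*\|\le G/2+7L\nu\Gamma G\le G,$$
so $\theta_t$ is good. Induction completes the proof. ∎

## B Proofs of the Theorems

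### B.1 Proof of Theorem 1(c)

Constants in this proof may depend on $\alpha$ and $\tau$. We construct periodic inputs whose outputs vary more than the inputs *at every lag*. The map from outputs to inputs is then a contraction.

**Step 1: Oscillation.** We first recall a classical fact.

$(*)$ *If $v_{t+1}=v_t-\alpha v_{t-\tau}$ and $v_t\ge0$ for all large $t$, then $v$ is eventually zero.*

Otherwise $v$ is eventually positive and decreasing. Let $z=\limsup v_{t+1}/v_t\in[0,1]$. The identity $v_{t+1}/v_t=1-\alpha v_{t-\tau}/v_t$ gives $\alpha\le(1-z)z^\tau\le\alpha_\tau$, a contradiction.

Let $\phi_t=1$ for $0\le t\le\tau$, and $\phi_{t+1}=\phi_t-\alpha\phi_{t-\tau}$ for $t\ge\tau$. If $\phi_t\not\to0$, then $F=0$ on $\mathbb R$ is the required example. So assume $\phi_t\to0$. The generating function of $\phi$ is $1/(1-z+\alpha z^{\tau+1})$, and its denominator then has no zero in the closed unit disk.

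Define $K_i$, with $K_i=0$ for $i<0$, by
$$\sum_iK_iz^i=\frac{\alpha z^{\tau+1}}{1-z+\alpha z^{\tau+1}}.$$
This sequence decays exponentially and sums to one. For any bounded input $u:\mathbb Z\to\mathbb R$, the output $y=K*u$ solves
$$y_{t+1}=y_t+\alpha(u_{t-\tau}-y_{t-\tau}).$$

For $n\ge1$, let $G^n_i=K_i+\dots+K_{i-n+1}$. The numerator of its generating function has all its zeros in the closed unit disk, so $G^n$ is not eventually zero. By $(*)$, it takes a negative value. Hence
$$\sum_i|G_i^n|>\sum_iG^n_i=n.\tag{8}$$

In particular $\|K\|_1>1$. Choose $\beta>0$ and $n_0$ with $\|K\|_1-2\sum_{i>n_0}|K_i|\ge1+\beta$. Let $\bar K$ be the periodization of $K$ modulo an integer $q$. For $n_0<n\le q/2$, the interval $[0,n_0]$ and its shift by $n$ are disjoint modulo $q$. Therefore
$$\sum_{i\bmod q}(\bar K_i-\bar K_{i-n})_+=\tfrac12\|\bar K-\bar K_{\cdot-n}\|_1\ge1+\beta.\tag{9}$$

**Step 2: One input for each lag.** We have
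$$y_0-y_{-n}=\sum_iG_i^n(u_{-i}-u_{-i-1}).$$
For each $n\le n_0$, let the increments of $u$ match the signs of $G^n$ on a long finite range, and return $u$ to zero after time $0$. By (8), this gives a finitely supported input $u^n$ with increments in $[-1,1]$ and $y_0-y_{-n}>n+2\eta$. Here $\eta>0$ is common to all $n\le n_0$.

For a large period $q$, define
$$\omega(n)=\frac q\pi\sin\frac{\pi n}q+\eta,\qquad1\le n\le q/2.$$
We claim that for each such $n$ there is a $q$-periodic input $u^n$, with output $y^n$, such that
$$|u^n_{t+l}-u^n_t|\le\omega(l)\ \text{ for all }t\text{ and }1\le l\le q/2,\qquad y^n_0-y^n_{-n}>\omega(n).\tag{10}$$

For $n\le n_0$, periodize the input above. Its increments at lag $l$ are at most $\min\{l,C\}$, with $C$ independent of $q$. This is at most $\omega(l)$ for large $q$. Periodization changes $y_0-y_{-n}$ by $o(1)$, and $\omega(n)\le n+\eta$. So (10) holds.

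For $n>n_0$, take
$$u^n_t=\frac q{2\pi}\sin\Big(\frac{2\pi t}q+\psi\Big)+\eta\,\mathbf 1\{\bar K_{-t}>\bar K_{-t-n}\}.$$
The first part of (10) is immediate. Convolution shifts the phase of the sinusoid and multiplies its amplitude by at least $\sum_iK_i\cos(2\pi i/q)=1-O(q^{-2})$. For a suitable phase $\psi$, the sinusoid thus contributes at least $(q/\pi)\sin(\pi n/q)-O(1/q)$ to $y^n_0-y^n_{-n}$, uniformly in $n$. By (9), the indicator contributes at least $\eta(1+\beta)$. This proves (10) for large $q$.

**Step 3: The contraction.** Stack all time shifts of all the inputs $\pm u^n$ into a vector $U_t$. Stack the corresponding outputs into $Y_t$. If $s$ and $t$ are at cyclic distance $n\ge1$, then (10) gives
$$\|U_s-U_t\|_\infty\le\omega(n)<\|Y_s-Y_t\|_\infty.$$
There are finitely many pairs modulo $q$. So $\|U_s-U_t\|_\infty\le\gamma\|Y_s-Y_t\|_\infty$ for some $\gamma\in(0,1)$. Since the coordinates come in opposite pairs, the map
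$$\theta\mapsto\Big(\min_t\max_j\big[U_{t,i}+\gamma(\theta_j-Y_{t,j})\big]\Big)_i$$
sends $Y_s$ to $U_s$. It is the Shapley operator of a finite deterministic discounted game, and $Y$ is a nonconstant periodic orbit of its delayed iteration.

**Step 4: Entering the orbit from one point.** Let $\tilde Y_t=0$ for $t\le2\tau+1$ and $\tilde Y_t=Y_t$ afterwards. Put
$$\tilde U_t=\tilde Y_t+(\tilde Y_{t+\tau+1}-\tilde Y_{t+\tau})/\alpha.$$
Then $\tilde U_t=0$ for $t\le\tau$, and $\tilde U_t=U_t$ for $t>2\tau+1$.

Let $\phi^\lambda$ be the sequence $\phi$ with $\alpha$ replaced by $\alpha(1-\lambda)$. For small $\lambda\in(0,\gamma)$, it still tends to zero. For $t\ge\tau$, its terms are distinct nonzero polynomials in $\alpha(1-\lambda)$, because their constant coefficient is $1$ and their linear coefficient is $\tau-t$. Avoiding countably many $\lambda$, we may thus assume that these terms are distinct and nonzero.

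Each of $\phi^\lambda_\tau,\dots,\phi^\lambda_{2\tau+1}$ is then at positive distance from the set of the other terms with $t\ge\tau$. For large $B$, the assignment
$$(\tilde Y_t,\,B\phi^\lambda_t)\mapsto(\tilde U_t,\,\lambda B\phi_t^\lambda),\qquad t\ge0,$$
is therefore well defined and $\gamma$-Lipschitz in the sup norm. Extend it coordinatewise by McShane's formula, as in Step 3, to a $\gamma$-contraction $F$. By construction, $\theta_t=(\tilde Y_t,B\phi^\lambda_t)$ follows the constant-delay rule for $F$, and it does not converge. ∎

### B.2 Proof of Theorem 3

Write $o_t=(x_t,s'_t)$. Let $\mathcal T$ be the Bellman optimality operator, and let $V_t=\max_aQ_t(\cdot,a)$ and $V^*=\max_aQ^*(\cdot,a)$. Set
$$W=\tau+\lceil4(1/\alpha+\tau_{mix}\iota)/\pi_{\min}\rceil.$$
Call $\ell(t)=\lfloor N_t/W\rfloor$ the *round* of time $t$. Let $\mathcal E$ be the event that the following hold before time $T$:

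* every applied update has at most $k$ collisions;
* every complete round updates every entry at least $1/\alpha$ times.

**Step 1: The event $\mathcal E$ is likely.** Let $B$ be a deterministic set of sample times, and let $Z$ count the visits to $x$ in $B$. Within one trajectory, split $B$ into residue classes $B_i$ modulo $\tau_{mix}$ of that trajectory's own clock, with counts $Z_i$. Successive conditioning gives
$$\mathbb Ee^{Z_i}\le e^{4\pi(x)|B_i|},\qquad\mathbb Ee^{-Z_i}\le e^{-\pi(x)|B_i|/4}.$$
Apply Hölder's inequality to $\mathbb Ee^{\pm Z/\tau_{mix}}$, multiply over the independent trajectories, and use Markov's inequality. Each of the bounds
$$Z\le4\pi(x)|B|+\tau_{mix}\iota,\qquad Z\ge\pi(x)|B|/4-\tau_{mix}\iota$$
fails with probability at most $e^{-\iota}$. Apply the first to the at most $\tau$ samples applied while a given update is in flight. Apply the second to the $W$ samples of a round. A union bound gives $\mathbb P(\mathcal E)\ge1-p/4$.

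**Step 2: Averaging entry by entry.** Work on $\mathcal E$ and fix an entry $x$. The sequence $Q_t(x)$ solves (3) with the schedule $b_t\mathbf 1\{x_{\kappa_t}=x\}$ and the inputs
$$\hat u_{-1}=Q_0(x),\qquad\hat u_j=r(x)+\gamma V_{\kappa_j}(s'_{\kappa_j}).$$
This schedule has staleness at most $k$, and $\alpha\le\alpha_k$. So Lemma 1 applies pathwise. Denote the resulting weights by $w_{t,j}$. Induction gives $0\le Q_t\le H$ and $0\le\hat u_j\le H$.

Set $\ell(\kappa_{-1})=-1$. Draw $j\sim w_{t,\cdot}$, and let $A=\ell(t)-\ell(\kappa_j)$. Since $W>\tau$, applied updates satisfy $\ell(\kappa_j)\ge\ell(j)-1$. Lemma 1(iii) then gives $\mathbb P(A\ge i+2)\le e^{-i}$ for integers $i\ge0$. Thus $A$ is stochastically dominated by $2$ plus a standard exponential variable, and
$$\sum_jw_{t,j}\,e^{(\ell(t)-\ell(\kappa_j))/(4H)}\le\frac{e^{1/(2H)}}{1-1/(4H)}\le e^{1/H}.\tag{11}$$

Let $\Lambda=\lceil4H\log(4eH/\varepsilon)\rceil$. We proceed in stages $i=0,1,\dots$, with $D=2^{-i}H$ and $\ell_0=i\Lambda$. The hypothesis of a stage is
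$$\|Q_t-Q^*\|_\infty\le D\qquad\text{for all }t\le T\text{ with }\ell(t)\ge\ell_0.\tag{12}$$
It holds at stage $0$. We show that, if $D>\varepsilon$, it implies the hypothesis of the next stage.

**Step 3: The noise.** The weights depend on future visits to $x$, so martingale inequalities do not apply to them directly. We get around this with a virtual iterate, as in Stich and Karimireddy (2020). It is applied only to the noise, where a constant-factor loss is harmless.

Let $J_t$ indicate that $x_t=x$ and that sample $t$ is applied before time $T$. Writing $P_x$ for expectation under $P(\cdot\mid x)$, define
$$\xi_t=J_t\,\mathbf 1\{\ell(t)\ge\ell_0,\ \|Q_t-Q^*\|_\infty\le D\}\;\gamma\big(V_t(s'_t)-P_xV_t\big).$$
Given $(o_0,\dots,o_{t-1},x_t)$, this variable is centered and bounded by $3H$. Its conditional variance is at most $J_t(2v(x)+2D^2)$, where $v(x)=\operatorname{Var}_{P_x}(\gamma V^*)$.

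Let $n_t=\sum_{j\ge0}w_{t,j}\xi_{\kappa_j}$. Let $\Pi_t$ be the deterministic set of samples drawn before time $t$ and applied at a step in $[t,T)$. Put
$$z_t=\alpha\sum_{i\in\Pi_t}J_i(\xi_i-n_i),\qquad y_t=n_t+z_t=\alpha\sum_{i<t}J_i(\xi_i-n_i).$$
Then $y_{t+1}=y_t+\alpha J_t(\xi_t+z_t-y_t)$, which is an undelayed recursion. Define $M_0=0$ and $M_{t+1}=M_t+\alpha J_t(\xi_t-M_t)$. Taking maxima over $t\le T$, we get
$$\max|n_t|\le\max|M_t|+2\max|z_t|.$$

On $\mathcal E$, the set $\Pi_t$ contains at most $k+1$ samples of $x$, because the last of them to be applied collides with all the others. Since $\alpha(k+1)\le1/e$,
$$(1-2/e)\max|n_t|\le\max|M_t|+2\max\Big|\alpha\sum_{i\in\Pi_t}\xi_i\Big|.\tag{13}$$

We use Freedman's (1975) inequality in the following form. If martingale differences are bounded by $b$ and have predictable quadratic variation $\mathcal V$, then their sum $S$ satisfies
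$$\mathbb P\big(|S|>\sqrt{2\bar vu}+bu,\ \mathcal V\le\bar v\big)\le2e^{-u}.$$

After the $h$-th time with $J_t=1$, the variable $M$ is a sum of the $\xi_t$ in which the $l$-th such time has the predictable coefficient $\alpha(1-\alpha)^{h-l}$. This sum and the last sum in (13) have increments at most $3\alpha H$. On $\mathcal E$, both have quadratic variation at most $\alpha(2v(x)+2D^2)$.

Take $u=2\iota$, and a union bound over entries, over $h,t\le T$, and over at most $T$ stages. Except on an event of probability at most $p/2$, on $\mathcal E$ we have
$$\max_{t\le T}|n_t|\le C_0\big(\sqrt{\alpha\iota\,v(x)}+D\sqrt{\alpha\iota}+\alpha\iota H\big),$$
where $C_0$ is universal. Let $\lambda=D/(16H^2)$. The first term is at most $\lambda v(x)+C_0^2\alpha\iota/(4\lambda)$. Since $\alpha\iota\le c\varepsilon^2/H^3$ and $\varepsilon\le\min\{1,D\}$, a small enough $c$ gives
$$\max_{t\le T}|n_t|\le\beta(x):=\lambda v(x)+\frac D{8H}.\tag{14}$$

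**Step 4: Two barriers.** We combine a monotone comparison, in the spirit of Wainwright (2019), with the variance cancellation behind Azar et al. (2013). With squares taken entrywise, define
$$U^+=Q^*-\lambda(Q^*)^2+D/4,\qquad U^-=Q^*+\lambda(Q^*)^2-D/4.$$
The maps $z\mapsto z\mp\lambda z^2$ are increasing on $[0,H]$, so they commute with the maximum over actions. Therefore
$$\mathcal TU^\pm(x)=Q^*(x)\mp\lambda\gamma P_x[(V^*)^2]\pm\gamma D/4.$$
The Bellman equation gives
$$\gamma P_x[(V^*)^2]\ge\gamma^2P_x[(V^*)^2]=v(x)+(Q^*(x)-r(x))^2\ge v(x)+Q^*(x)^2-2H.$$
Since $2\lambda H=D/(8H)$ and $(1-\gamma)D/4=D/(4H)$, we conclude that
$$\mathcal TU^++\beta\le U^+,\qquad\mathcal TU^--\beta\ge U^-.\tag{15}$$
Also $U^+\ge0$ and $U^-\le H$, so $\mathcal TU^+\ge0$ and $\mathcal TU^-\le H$.

**Step 5: Comparison.** Let $E_\ell=eH\,e^{-(\ell-\ell_0)/(4H)}$. We prove by induction on $t\le T$ that
$$U^--E_{\ell(t)}\le Q_t\le U^++E_{\ell(t)}.$$
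Put $u_{-1}=\hat u_{-1}$ and $u_j=\hat u_j-\xi_{\kappa_j}$, so that $Q_t(x)=n_t+\sum_jw_{t,j}u_j$. Consider an index $j$ of positive weight.

* If $\ell(\kappa_j)\ge\ell_0$, then (12) gives $u_j=\mathcal TQ_{\kappa_j}(x)$. We apply the induction hypothesis, the monotonicity of $\mathcal T$, and $\gamma\le e^{-1/H}$.
* If $\ell(\kappa_j)<\ell_0$, then $u_j\in[0,H]$ and $e^{-1/H}E_{\ell(\kappa_j)}\ge H$.

In both cases,
$$\mathcal TU^-(x)-e^{-1/H}E_{\ell(\kappa_j)}\le u_j\le\mathcal TU^+(x)+e^{-1/H}E_{\ell(\kappa_j)}.$$
Averaging over $j$ and using (11), (14) and (15) closes the induction.

If $\ell(t)\ge\ell_0+\Lambda$, then $E_{\ell(t)}\le\varepsilon/4\le D/4$. Hence $\|Q_t-Q^*\|_\infty\le D/2$, which is the hypothesis of the next stage.

After $\lceil\log_2(H/\varepsilon)\rceil$ stages, the error is at most $\varepsilon$. This requires $N_T\ge W\Lambda\lceil\log_2(H/\varepsilon)\rceil$, which follows from (5). The total failure probability is at most $p$. ∎

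### B.3 Proof of Theorem 4

Rule (6) produces a deterministic schedule with staleness at most $\tau_0$. By Theorem 3, it suffices to show $N_T\ge N^*$, where
$$N^*=\frac{C'H\log^2(2H/\varepsilon)\,\pi_{\max}\tau_0}{\pi_{\min}}\ge\tau_0$$
and $C'$ is a large universal constant.

Partition time into the intervals on which $\lfloor N_t/\tau_0\rfloor$ is constant. There are at most $N_T/\tau_0+1$ of them. A rejected update was sampled before the start of the interval in which it arrives. So the $i$-th rejection in an interval has delay at least $i$. By Cauchy–Schwarz,
$$n\tau_{avg}\ge\frac{(n-N_T)^2}{2(N_T/\tau_0+1)}.$$
If $N_T<N^*$ and $n\ge2N^*$, this forces $n\le16N^*\tau_{avg}/\tau_0$. Hence $n>2N^*+16N^*\tau_{avg}/\tau_0$ suffices, and this is implied by the hypothesis of the theorem. ∎

### B.4 Proof of Proposition 1

**(a)** The sequence $\phi$ of Section B.1 is not eventually zero, since its recursion can be run backward to $\phi_0=1$. By $(*)$, there are $n\ge1$ and $\beta>0$ with $\phi_{\tau+n}=-\beta$.

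Take zero rewards and states $0,\dots,d-1$, where state $i$ moves to $i-1$ modulo $d$. Add an absorbing state with initial value zero. Sample state $i$ for $n$ consecutive steps. Then sample the absorbing state for $\tau$ or $\tau+1$ steps, according to a fair coin, and pass to state $i+1$. Together with its counter, this sampling process is a finite ergodic Markov chain.

Each burst is fully applied before the next begins, and its target stays constant. The burst therefore multiplies the difference between the entry and its target by $-\beta$. This is an over-relaxation step, as in Chazan and Miranker (1969). The values produced by successive bursts satisfy
$$z_j=(1+\beta)\gamma z_{j-1}-\beta z_{j-d}.$$

Choose $\gamma<1$ with $(1+\beta)\gamma>1$. At any fixed $\lambda\in(1,(1+\beta)\gamma)$, the polynomial $\lambda^d-(1+\beta)\gamma\lambda^{d-1}+\beta$ is negative for large $d$. So it has a root $\lambda_*>1$. Begin with the burst at state $0$, and set $Q_0(i)=\lambda_*^{i-d}$. Then $z_j=\lambda_*^j\to\infty$.

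**(b)** Let $h=\lceil H\rceil$. Take a directed cycle on the states $1,\dots,2h$, with one action. The last state has a self-loop of probability $1/2$, so $\pi_{\max}/\pi_{\min}=2$. The reward is zero on the first $h$ states and one on the others.

An unrewarded entry can first become nonzero no earlier than $\tau+1$ steps after its successor does. Hence $Q_t(1)=0$ for $t\le h\tau$. On the other hand, $1/8\le\gamma^h\le1/e$, so
$$Q^*(1)\ge\gamma^h(1-\gamma^h)H\ge H/13>1.\qquad∎$$
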